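# Fast Averaging from Self-Intersections

Claude

*Autonomous unpublished manuscript*

***Abstract*—A token performs a random walk on an unknown network of $n$ nodes and reads the number stored at each node it visits. How long must it walk to learn the average to within $\varepsilon$ standard deviations? For worst-case data, the sample average needs order $\varepsilon^{-2}$ relaxation times. We show that the same trajectory can be used much more efficiently. For every symmetric transition matrix, a rule that reweights the visited nodes using the walk's self-intersections succeeds with probability $1-\delta$ in $O(\tau\log^2(1/\varepsilon)\log(1/\delta))$ expected steps. Here $\tau$ is a known upper bound on both the mixing time and an explicit function $\Theta(\varepsilon)$ of the return probabilities. Apart from $\tau$, the token needs to know only $n$ within a factor of two.**

**On the three-dimensional torus of side $L$, the cost falls from $L^2\varepsilon^{-2}$ to $L^2\varepsilon^{-2/3}$, up to logarithms. For small $\varepsilon\ge n^{-1/2}$, this is within $O(\log^2(1/\varepsilon))$ of the best estimator based on the same walk, even one that knows the network. In the same range, the better of our rule and the sample average is optimal in the worst case over networks with a comparable return profile and spectral gap, up to this factor and the additive mixing time.**

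***Index Terms*—Averaging, Random walks, Return probabilities.**

## I. Introduction

Bodas and Shah [1] studied how to average a long vector with bounded empirical moments from a few random entries. When the entries sit at the nodes of a network, they send a token on a random walk and keep one value per mixing time. Accuracy $\varepsilon$ then costs order $\varepsilon^{-2}$ mixing times. The token, however, sees more than a list of values. It also sees when it returns to a node it has visited before. We ask whether this information can reduce the cost.

### A. Main result

Two examples show what to expect. On the complete graph the token draws independent samples, and their average is hard to improve. Now take two dense communities joined by a weak link, one holding zeros and the other holding ones. The error comes entirely from the uneven division of the token's time between the communities, and it decays very slowly. Yet the trajectory reveals this error: the community that has had more than its share of time has also had a larger fraction of its nodes visited. A token that notices this can correct its weights without waiting for many more crossings.

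We give a correction of this kind that works for every symmetric walk and never identifies any communities. Its cost is governed by the *return profile*

$$H(\Lambda)=\max_v\int_0^\infty(1-e^{-\Lambda u})\,\big(nP_u(v,v)-1\big)\,du,\qquad \Lambda>0,$$

where $P_u(v,v)$ is the probability that the walk started at $v$ is at $v$ at time $u$. Put

$$\Theta(\varepsilon)=\min_{\Lambda>0}\ \max\Big\{H(\Lambda),\ \frac1{\Lambda\varepsilon^2}\Big\}.\tag{1}$$

The sample average needs time of order $1/(\lambda_2\varepsilon^2)$, where $\lambda_2$ is the spectral gap. Theorem 1 shows that, up to logarithms, time $\Theta(\varepsilon)$ plus the mixing time is enough. In effect, the token may replace the gap by any $\Lambda$ it chooses, at the price $H(\Lambda)$. The data need only have bounded variance, and may vary arbitrarily between neighbors. Theorem 2 gives the corresponding worst-case lower bound.

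### B. Related work

Averaging all the values on the trajectory replaces the mixing time in [1] by the relaxation time $1/\lambda_2$, after a burn-in [2], [3]. This is sharp for that estimator: if the data form a unit-variance second eigenvector, the average over time $t\ge1/\lambda_2$ has variance of order $1/(\lambda_2t)$. Chierichetti and Haddadan [4] constructed graphs on which every local algorithm pays order $\varepsilon^{-2}\log(1/\delta)$ mixing times. An improvement must therefore depend on a finer parameter than the mixing time. Like their proof, our Lemma 1 hides data in a set that is hard to reach.

Another approach changes the walk, by lifting it [5] or by making it avoid its past [6], [7]. We leave the walk unchanged. Our lower bounds concern this setting and do not apply to a token that can be steered.

Reweighting is known to beat the central limit rate for smooth integrands on Euclidean space. The closest work in spirit is that of Azaïs, Delyon and Portier [8], who reweight a Markov trajectory by a kernel estimate of its density; see also [9]. Here there are no coordinates and no smoothness assumptions.

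Two ingredients of our algorithm come from earlier work. Ben-Hamou, Oliveira and Peres [10], building on [11], used intersections of whole trajectories to estimate the size of a graph. Repeated Monte Carlo correction of a residual goes back to Halton [12]. We know of no earlier estimator based on the unmodified walk that improves the exponent of $\varepsilon$ for arbitrary data while visiting a vanishing fraction of an unknown network.

### C. Applications

Section III-A finds the optimal exponent of $\varepsilon$ for networks of dimension between two and four. Section III-B treats two communities of unknown sizes. There a term $\sqrt n/\varepsilon$ appears, and we show that it is the cost of not knowing the network.

## II. Main result

### A. Problem statement

Let $P$ be a symmetric, irreducible stochastic matrix on a set $V$ of $n\ge2$ nodes, such as the Metropolis walk on a connected graph. The token $X_u$ jumps according to $P$ at the times of a rate-one Poisson clock, which it can simulate. Thus time $t$ costs $t$ steps on average. Write $\Delta=I-P$ and $P_u=e^{-u\Delta}$.

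We use the inner product $\langle f,g\rangle=\frac1n\sum_vf(v)g(v)$, with norm $\|\cdot\|$, and put $\mathcal E(f)=\langle f,\Delta f\rangle$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of $\Delta$, with orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots,\phi_n$. Write $f_i=\langle f,\phi_i\rangle$.

Let $T_{\rm mix}$ be the time at which the worst-case total variation distance to the uniform law falls to $1/4$. We use two standard facts [14]: this distance is at most $2^{-k}$ at time $kT_{\rm mix}$ for integer $k$, and $T_{\rm mix}\ge(\ln2)/\lambda_2$.

Node $v$ holds a real number $x(v)$, and $x_{\rm ave}=\langle x,1\rangle$. An *estimator using time $t$* is a possibly randomized function $\hat Y$ of the trajectory up to time $t$ and the values read along it. It is *$(\varepsilon,\delta)$-accurate* if

$$\mathbb P\big(|\hat Y-x_{\rm ave}|>\varepsilon\sigma\big)\le\delta\qquad\text{whenever }\|x-x_{\rm ave}\|\le\sigma .$$

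Our algorithm does not use $\sigma$ and works from any starting node. Our lower bounds hold even if $\sigma$ is known and the start is uniform. Under the condition $x_{\rm ave}\ge\nu>0$ of [1], accuracy $\varepsilon\nu/\sigma$ gives a $1\pm\varepsilon$ multiplicative approximation.

The spectral decomposition gives

$$H(\Lambda)=\max_v\sum_{i\ge2}\frac{\Lambda\,\phi_i(v)^2}{\lambda_i(\Lambda+\lambda_i)}\ \ge\ \sum_{i\ge2}\frac{\Lambda}{\lambda_i(\Lambda+\lambda_i)}.\tag{2}$$

Hence $H$ is continuous and nondecreasing, and $H(\Lambda)/\Lambda$ is nonincreasing. There is a unique $\Lambda_\varepsilon$ with $\Lambda_\varepsilon H(\Lambda_\varepsilon)=\varepsilon^{-2}$, and

$$\Theta(\varepsilon)=H(\Lambda_\varepsilon)=\frac1{\Lambda_\varepsilon\varepsilon^2}.$$

### B. Proposed algorithm and its properties

The token is given $\tau\ge\max\{\Theta(\varepsilon),T_{\rm mix}\}$ and $\hat n\in[n/2,n]$. With no attempt to optimize constants, set

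$$\Lambda=\frac1{\varepsilon^2\tau},\qquad h=700\,\tau,\qquad m=\lceil4\ln(\Lambda h)\rceil,\qquad t=2500\,mh .$$

**Algorithm:** A *run* starts with weight $w(v)=0$ at every node and consists of $m$ phases. In each phase:

1. The token walks for time $\tau\lceil\log_2(10m)\rceil$ and records nothing.
2. It sets a register $Z$ to $0$ and walks for time $t$. While at node $v$, it updates the register by
$$\frac{dZ}{du}=\Lambda\big(1-w(v)-Z\big)$$
and gives $v$ credit at rate $\hat nZ/t$. Credit may be negative.
3. At the end of the phase, each node's credit is moved into its weight.

The run returns $\sum_vw(v)x(v)/\sum_vw(v)$, or $0$ if the denominator vanishes. The output is the median of $2\lceil7\ln(1/\delta)\rceil+1$ consecutive runs. $\diamond$

The ideal weight of every node is $1$. The register averages the deficit $1-w$ over the recent path, so the token adds weight where earlier phases left too little and removes it where they left too much.

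Each step takes $O(1)$ operations on real numbers. A visited node stores its weight, its pending credit and a time stamp, so step 3 can wait until its next visit. The token carries $Z$, its counters, and running totals for the numerator and denominator.

**Theorem 1 (Upper bound):** For every symmetric irreducible $P$ and all $\varepsilon,\delta\in(0,1/2]$, the algorithm is $(\varepsilon,\delta)$-accurate and uses time

$$O\big(\tau\log^2(1/\varepsilon)\log(1/\delta)\big),$$

with an absolute implied constant.

*Proof:* The weights may be supported on very few nodes, so the deficit need not be small in the norm $\|\cdot\|$. We work with the weaker norms

$$\|f\|_\beta^2=\sum_{i\ge1}\frac{f_i^2}{\beta+\lambda_i}.$$

In expectation, a phase damps the eigenfunctions with $\lambda_i\le\Lambda$. The main task is to show that its random fluctuation is small in two of these norms at once.

Put $\gamma=1/h\le\Lambda$. In Steps 1–3, fix $\beta\in[\gamma,\Lambda]$ and write

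$$a_i=\gamma+\lambda_i,\qquad b_i=\beta+\lambda_i,\qquad s_i=\frac{\Lambda}{\Lambda+\lambda_i},\qquad\kappa_i=\frac{s_i}{a_i}.$$

Since $\Lambda\le\Lambda_\varepsilon$, we have $H(\Lambda)\le h$. Also $\gamma\le2\lambda_2$: this is clear if $\Lambda<\lambda_2$, and otherwise (2) gives $h\ge1/(2\lambda_2)$. As $\kappa_1=h$, it follows that

$$\sum_{i\ge1}\kappa_i\phi_i(v)^2\le2h\quad(v\in V),\qquad\quad\frac1{\lambda_k}\le\frac3{a_k}\quad(k\ge2).\tag{3}$$

**Step 1:** Let $M_{ik}(f)=\langle\phi_i\phi_k,f\rangle$, and let $\mu_{ik}=\mu_{ki}=s_k/(a_ib_k)$ for $i\le k$. Then for every $f$,

$$\sum_{i,k}(\kappa_i+\kappa_k)M_{ik}(f)^2\le4h\|f\|^2,\tag{4}$$

$$\sum_{i,k}\mu_{ik}M_{ik}(f)^2\le12h\|f\|_\beta^2.\tag{5}$$

*Proof (of Step 1):* By Parseval's identity, $\sum_kM_{ik}(f)^2=\|\phi_if\|^2$. So (4) follows from (3) and symmetry.

For functions on ordered pairs of nodes, define

$$[F,F']=\frac1{2n}\sum_{v,v'}P(v,v')F(v,v')F'(v,v').$$

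Put $\nabla f(v,v')=f(v')-f(v)$ and $\bar f(v,v')=(f(v)+f(v'))/2$. Then $\langle f,\Delta g\rangle=[\nabla f,\nabla g]$ and $\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$.

Write $f=(\beta+\Delta)z$, so that $\|f\|_\beta^2=\beta\|z\|^2+\mathcal E(z)$. The product rule gives

$$M_{ik}(f)=\beta M_{ik}(z)+G_{ik}+G_{ki},\qquad G_{ik}=[\nabla\phi_k,\ \bar\phi_i\nabla z].$$

We have $G_{i1}=0$, and the functions $\nabla\phi_k/\sqrt{\lambda_k}$, $k\ge2$, are orthonormal. Bessel's inequality, convexity of the square and (3) yield

$$\sum_i\sum_{k\ge2}\frac{\kappa_i}{\lambda_k}G_{ik}^2\le\sum_i\kappa_i[\bar\phi_i\nabla z,\bar\phi_i\nabla z]\le2h\,\mathcal E(z).$$

For $i\le k$, the inequalities $s_k\le s_i$ and $a_k\le b_k$ give

$$\beta\mu_{ik}\le\kappa_i,\qquad\lambda_k\mu_{ik}\le\kappa_i,\qquad\lambda_i\mu_{ik}\le\kappa_k.$$

Thus $\beta\mu_{ik}\le\kappa_i+\kappa_k$ and $\lambda_k\mu_{ik}\le\kappa_i$ for all pairs $i,k$. Applying (4) to $z$, we obtain

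$$\sum_{i,k}\mu_{ik}M_{ik}(f)^2\le3\big(4h\beta\|z\|^2+2h\mathcal E(z)+2h\mathcal E(z)\big)=12h\|f\|_\beta^2.\qquad\blacksquare$$

**Step 2:** Let $\omega_{ik}=s_i/(b_ia_k)$. If $\|f\|_\beta\le\|g\|_\beta$ and $\|f\|^2\le\Lambda\|g\|_\beta^2$, then

$$\sum_{i,k}\omega_{ik}\,|M_{ik}(f)M_{ik}(g)|\le38h\|g\|_\beta^2 .$$

*Proof (of Step 2):* Let $i\le k$. By definition, $\omega_{ki}=\mu_{ik}$. To bound $\omega_{ik}$, we distinguish two cases.

If $\lambda_k\le\Lambda$, then $s_i\le2s_k$ and

$$b_ia_k-a_ib_k=(\beta-\gamma)(\lambda_k-\lambda_i)\ge0,$$

so $\omega_{ik}\le2\mu_{ik}$. If $\lambda_k>\Lambda$, then $b_k\le\Lambda+\lambda_k\le2\lambda_k$, so

$$\omega_{ik}^2\le\frac{s_i}{a_i^2\lambda_k^2}\le\frac{4s_i}{a_i^2b_k(\Lambda+\lambda_k)}=\frac{4\mu_{ik}\kappa_i}{\Lambda}.$$

Hence for all pairs $i,k$,

$$\omega_{ik}\le2\mu_{ik}+2\sqrt{\mu_{ik}(\kappa_i+\kappa_k)/\Lambda}.$$

Apply the Cauchy–Schwarz inequality to the two resulting sums. For the first, use (5) for both $f$ and $g$. For the second, use (4) for $f$ and (5) for $g$. The total is at most $(24+2\sqrt{48})h\|g\|_\beta^2\le38h\|g\|_\beta^2$. $\blacksquare$

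**Step 3:** Let $(X_u)_{0\le u\le t}$ be stationary. Define a random linear operator $\mathcal A$ by

$$\langle f,\mathcal Ag\rangle=\frac1t\int_0^tf(X_u)Z_u\,du,\qquad Z_u=\int_0^u\Lambda e^{-\Lambda(u-r)}g(X_r)\,dr .$$

Then $(\mathbb E\mathcal A)\phi_i=\chi_i\phi_i$, where $s_i\big(1-\frac1{\Lambda t}\big)\le\chi_i\le s_i$, and

$$\mathbb E\|(\mathcal A-\mathbb E\mathcal A)g\|_\beta^2\le\frac{232h}{t}\|g\|_\beta^2.\tag{6}$$

*Proof (of Step 3):* By reversibility, $\mathbb E[Z_u\mid X_u]=(S_ug)(X_u)$, where $S_u=\int_0^u\Lambda e^{-\Lambda r}P_r\,dr$. The eigenvalues of $S_u$ are

$$c_i(u)=s_i\big(1-e^{-(\Lambda+\lambda_i)u}\big)\in[0,s_i].$$

This proves the first claim, with $\chi_i=\frac1t\int_0^tc_i(u)\,du$. It also shows that $\|S_ug\|_\beta\le\|g\|_\beta$. Moreover,

$$\|S_ug\|^2\le\mathbb EZ_u^2\le\sum_ig_i^2\int_0^\infty\!\!\int_0^\infty\Lambda^2e^{-\Lambda(r+r')-\lambda_i|r-r'|}\,dr\,dr'=\Lambda\|g\|_\Lambda^2\le\Lambda\|g\|_\beta^2.\tag{7}$$

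So Step 2 applies with $f=S_ug$.

Let $N_i=\int_0^t\phi_i(X_u)Z_u\,du$. For $u'>u$,

$$Z_{u'}=e^{-\Lambda(u'-u)}Z_u+\int_u^{u'}\Lambda e^{-\Lambda(u'-r)}g(X_r)\,dr.$$

By the Markov property, the conditional expectation of $\int_u^t\phi_i(X_{u'})Z_{u'}\,du'$ given the path up to time $u$ is therefore

$$\frac{c_i(t-u)}{\Lambda}\phi_i(X_u)Z_u+\int_u^tc_i(t-r)\,P_{r-u}(\phi_ig)(X_u)\,dr .$$

Multiply by $2\phi_i(X_u)Z_u$, take expectations and integrate over $u$. Expanding $P_{r-u}$ in eigenfunctions gives

$$\begin{aligned}\mathbb EN_i^2={}&\frac2\Lambda\int_0^tc_i(t-u)\,\mathbb E[\phi_i(X_u)^2Z_u^2]\,du\\&+2\iint_{0<u<r<t}c_i(t-r)\sum_ke^{-\lambda_k(r-u)}M_{ik}(S_ug)M_{ik}(g)\,dr\,du .\end{aligned}$$

The term $k=1$ equals $2g_i^2\iint_{u<r}c_i(u)c_i(t-r)\,dr\,du$. Since $c_i$ is nonnegative and increasing, $c_i(u)c_i(t-r)\le c_i(r)c_i(t-u)$ for $u<r$. This term is thus at most

$$g_i^2\Big(\int_0^tc_i(u)\,du\Big)^2=(\mathbb EN_i)^2.$$

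For $k\ge2$, (3) gives $\int_u^tc_i(t-r)e^{-\lambda_k(r-u)}dr\le3s_i/a_k$. Dividing by $b_i\ge a_i$ and summing over $i$, we get

$$\sum_i\frac{\operatorname{Var}N_i}{b_i}\le\int_0^t\Big(\frac2\Lambda\,\mathbb E\Big[Z_u^2\sum_i\kappa_i\phi_i(X_u)^2\Big]+6\sum_{i,k}\omega_{ik}|M_{ik}(S_ug)M_{ik}(g)|\Big)du .$$

By (3), (7) and Step 2, the integrand is at most $(4+228)h\|g\|_\beta^2$. The left side is $t^2$ times the left side of (6). $\blacksquare$

**Step 4:** Suppose the $m$ recorded segments of a run are independent and stationary. Then the final weights satisfy, for every fixed $f$,

$$\mathbb E\langle1-w,f\rangle^2\le\frac{17}{\Lambda h}\|f\|^2.$$

*Proof (of Step 4):* Assume $\|f\|=1$, and let $\eta=\hat n/n\in[1/2,1]$. Phase $j$ replaces $1-w$ by $(I-\eta\mathcal A_j)(1-w)$, where the $\mathcal A_j$ are independent copies of $\mathcal A$. At the end of the run,

$$\langle1-w,f\rangle=\big\langle1,(I-\eta\mathcal A_1^*)\cdots(I-\eta\mathcal A_m^*)f\big\rangle .$$

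Reversing the trajectory turns $\mathcal A$ into its adjoint $\mathcal A^*$, so the two have the same law. Hence $\langle1-w,f\rangle$ has the law of $\langle1,y^{(m)}\rangle$, where

$$y^{(0)}=f,\qquad y^{(j)}=(I-\eta\mathcal A_j)y^{(j-1)}.$$

Since $\mathcal A_j$ is independent of $y^{(j-1)}$, (6) gives, for $\beta\in[\gamma,\Lambda]$,

$$\mathbb E\|y^{(j)}\|_\beta^2\le\mathbb E\|(I-\eta\,\mathbb E\mathcal A)y^{(j-1)}\|_\beta^2+\frac1{10m}\mathbb E\|y^{(j-1)}\|_\beta^2.\tag{8}$$

First take $\beta=\Lambda$. As $0\le\chi_i\le1$, for all $j\le m$ we have

$$\mathbb E\|y^{(j)}\|_\Lambda^2\le\Big(1+\frac1{10m}\Big)^m\frac1\Lambda\le\frac2\Lambda .$$

Next take $\beta=\gamma$, and put $e_j=\mathbb E\|y^{(j)}\|_\gamma^2$. If $\lambda_i\le\Lambda$, then $\chi_i\ge0.4$ and $(1-\eta\chi_i)^2\le0.64$. If $\lambda_i>\Lambda$, then $1/(\gamma+\lambda_i)\le2/(\Lambda+\lambda_i)$. So (8) implies

$$e_j\le(0.64+0.1)e_{j-1}+2\,\mathbb E\|y^{(j-1)}\|_\Lambda^2\le\frac34e_{j-1}+\frac4\Lambda .$$

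Since $e_0\le h$ and $(3/4)^m\le1/(\Lambda h)$, we obtain $e_m\le17/\Lambda$. Finally, $\langle1,y\rangle^2\le\gamma\|y\|_\gamma^2$ for every $y$. $\blacksquare$

**Step 5:** The error of a run is

$$-\frac{\langle1-w,\ x-x_{\rm ave}\rangle}{1-\langle1-w,1\rangle}.$$

Recall that $\Lambda h=700/\varepsilon^2$. Under the hypothesis of Step 4, Markov's inequality shows that each of the events

$$|\langle1-w,x-x_{\rm ave}\rangle|>\varepsilon\sigma/2,\qquad|\langle1-w,1\rangle|>1/2$$

has probability at most $0.1$. Outside them, the error is at most $\varepsilon\sigma$.

In the actual run, each recorded segment starts within total variation distance $1/(10m)$ of uniform, conditionally on the past. The segments can therefore be coupled to independent stationary ones, with failure probability at most $0.1$. Each run thus succeeds with conditional probability at least $0.7$, given the earlier runs.

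The number of failed runs is dominated by a binomial variable with parameter $0.3$. By Hoeffding's inequality, the median fails with probability at most $\delta$. A run takes time $O(m^2\tau)$, and $m=O(\log(1/\varepsilon))$. This proves Theorem 1. $\blacksquare$

*Remark:* Let $Q=\max_v\sum_{i\ge2}\phi_i(v)^2/\lambda_i^2$. Then $H(\Lambda)\le\Lambda Q$, so on every network

$$\Theta(\varepsilon)\le\sqrt Q/\varepsilon.$$

For transitive $P$ we have $Q=\sum_{i\ge2}\lambda_i^{-2}$, and $\sqrt Q$ is comparable to the expected time until the paths of two independent lazy walks intersect [11, Theorem 1.5]. In that case, $\varepsilon^{-1}$ intersection times can take the place of $\varepsilon^{-2}$ relaxation times. The full profile can give much more, as Section III shows.

### C. Lower bound

**Lemma 1:** Let $A\subset V$ have density $\alpha=|A|/n>4\varepsilon^2$. Let $\psi:V\to[0,1]$ vanish on $A$ and satisfy $\|\psi\|^2\ge1/2$. Every $(\varepsilon,\delta)$-accurate estimator, even one that knows $P$, uses time

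$$t\ge\frac{\ln(1/(4\delta))}{2\,\mathcal E(\psi)}.$$

*Proof:* The vectors $0$ and $\sigma\alpha^{-1/2}\mathbf 1_A$ have variance at most $\sigma^2$, and their averages differ by more than $2\varepsilon\sigma$. They produce identical observations until the walk enters $A$. So the probability of avoiding $A$ up to time $t$ is at most $2\delta$.

Let $\Delta_A$ be the principal submatrix of $\Delta$ on $V\setminus A$. The matrix $e^{-t\Delta_A}$ has nonnegative entries, so the avoidance probability satisfies

$$\langle\mathbf 1_{V\setminus A},e^{-t\Delta_A}\mathbf 1_{V\setminus A}\rangle\ge\langle\psi,e^{-t\Delta_A}\psi\rangle\ge\|\psi\|^2e^{-t\mathcal E(\psi)/\|\psi\|^2}\ge\tfrac12e^{-2t\mathcal E(\psi)}.$$

The second inequality is Jensen's inequality for the spectral measure of $\psi$. $\blacksquare$

For a nonempty set $A$ of density $\alpha\le1/2$ and $\rho\in(0,1]$, define a walk $P_{A,\rho}$ on the complete graph as follows. With probability $\rho$, the token makes a *global* jump to a uniform node. Otherwise it jumps to a uniform node of its current block, $A$ or $V\setminus A$.

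The nonzero eigenvalues of $I-P_{A,\rho}$ are $\rho$, once, and $1$. The eigenfunction for $\rho$ is constant on blocks and has square at most $1/\alpha$. Also, the walk is uniform after its first global jump. Since $\sum_i\phi_i(v)^2=n$, this walk satisfies

$$H(\Lambda)\le\frac{\min\{1,\Lambda/\rho\}}{\alpha\rho}+n\min\{1,\Lambda\},\qquad T_{\rm mix}\le\frac{\ln4}\rho,\qquad\mathcal E(\mathbf 1_{V\setminus A})\le\alpha\rho.\tag{9}$$

**Theorem 2 (Lower bound):** Let $P$ be symmetric and irreducible, $n^{-1/2}\le\varepsilon\le1/4$ and $\delta\le1/10$. There is a symmetric irreducible $P'$ on $n$ nodes with

$$H'\le24H,\qquad\lambda_2'\ge\lambda_2/2,\qquad T'_{\rm mix}\le4T_{\rm mix},$$

on which every $(\varepsilon,\delta)$-accurate estimator, even one that knows $P'$, uses time

$$\Omega\Big(\min\Big\{\Theta(\varepsilon),\frac1{\lambda_2\varepsilon^2}\Big\}\log\frac1\delta\Big).$$

*Proof:* Take $P'=P_{A,\rho}$ with $|A|=\lceil5\varepsilon^2n\rceil$ and $\rho=\min\{1,\max\{\lambda_2,\Lambda_\varepsilon\}\}$. Then $5\varepsilon^2\le\alpha\le6\varepsilon^2$ and $\rho\ge\lambda_2/2$. The claims about the gap and the mixing time follow.

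By (2) and $\lambda_i\le2$, we have $H(\Lambda)\ge n\min\{1,\Lambda\}/12$. If $\rho=1$, then (9) and $1/\alpha\le n$ give $H'\le24H$. If $\rho<1$, then $\rho\ge\Lambda_\varepsilon$, so $1/(\alpha\rho)\le H(\rho)$. The two monotonicity properties of $H$ give $H(\rho)\min\{1,\Lambda/\rho\}\le H(\Lambda)$, and hence $H'\le13H$.

Lemma 1 with $\psi=\mathbf 1_{V\setminus A}$ now gives $t\ge\ln(1/(4\delta))/(12\varepsilon^2\rho)$. To finish, note that $1/(\varepsilon^2\rho)\ge\min\{\Theta(\varepsilon),1/(\lambda_2\varepsilon^2)\}$. $\blacksquare$

A median of ordinary sample averages is $(\varepsilon,\delta)$-accurate in time $O\big((T_{\rm mix}+1/(\lambda_2\varepsilon^2))\log(1/\delta)\big)$. The better of that estimator and ours therefore matches Theorem 2, up to the factor $\log^2(1/\varepsilon)$ and the additive mixing time. This is a worst-case statement over networks. The next section gives a class in which optimality holds on each individual network.

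## III. Applications

### A. Networks of dimension between two and four

*The problem:* Let $B(o,R)$ denote the ball of radius $R$ about $o$ in the graph of $P$. Suppose that for some $K\ge1$, $L\ge1$ and $2<d<4$:

[G1] $\ nP_u(v,v)-1\le K(L^2/u)^{d/2}$ for all $v$ and all $u>0$.

[G2] Some node $o$ satisfies $K^{-1}(R/L)^d\le|B(o,R)|/n\le K(R/L)^d$ for $1\le R\le L$.

Both conditions hold with $d=3$ for the simple random walk on the torus $\mathbb Z_L^3$. Indeed, its Fourier expansion bounds the left side of [G1] by $\sum_{k\in\mathbb Z^3\setminus\{0\}}e^{-cu|k|^2/L^2}$. Nash inequalities [13] give [G1] for less regular networks.

**Corollary 1:** Assume [G1] and [G2], with $K,L,d$ known. Let $\delta\le1/10$ and $L^{-d/2}\le\varepsilon\le\varepsilon_0(K,d)$. The least time used by an $(\varepsilon,\delta)$-accurate estimator lies between

$$c\,L^2\varepsilon^{-(2-4/d)}\log\frac1\delta\qquad\text{and}\qquad C\,L^2\varepsilon^{-(2-4/d)}\log^2\frac1\varepsilon\,\log\frac1\delta,$$

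where $c,C>0$ depend only on $K,d$. The upper bound needs only $\hat n$ in addition. The lower bound holds even when $P$ is known.

*Proof:* By [G1] and the Cauchy–Schwarz inequality, $T_{\rm mix}=O(L^2)$. Since $2<d<4$,

$$H(\Lambda)\le KL^d\int_0^\infty\min\{1,\Lambda u\}\,u^{-d/2}\,du=O(L^d\Lambda^{d/2-1}).$$

Taking $\Lambda=L^{-2}\varepsilon^{-4/d}$ in (1) gives $\Theta(\varepsilon)=O(L^2\varepsilon^{-(2-4/d)})$. Theorem 1 gives the upper bound.

For the lower bound, put $R=L(5K\varepsilon^2)^{1/d}\ge1$ and $A=B(o,R)$, and let

$$\psi(v)=\min\big\{1,\ (\operatorname{dist}(o,v)-R)_+/R\big\}.$$

For small $\varepsilon_0$, [G2] shows that $A$ has density at least $5\varepsilon^2$, and that $B(o,2R)$ has density at most $5K^22^d\varepsilon^2\le1/2$. Thus $\|\psi\|^2\ge1/2$. Across an edge, $\psi$ changes by at most $1/R$, and it changes only if the edge meets $B(o,2R)$. Hence

$$\mathcal E(\psi)=O(\varepsilon^2/R^2)=O(\varepsilon^{2-4/d}/L^2).$$

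Lemma 1 completes the proof. $\blacksquare$

*Performance:* On $\mathbb Z_L^3$ at fixed confidence, the sample average reaches accuracy $\varepsilon$ in $o(n)$ steps when $\varepsilon\gg n^{-1/6}$. With the same walk, our algorithm does so when $\varepsilon\gg n^{-1/2}\log^3n$. If all nodes need the answer, it can then be broadcast as in [1].

### B. Two communities of unknown sizes

*The problem:* The walk is $P_{A,\rho}$ with $n/4\le|A|\le n/2$. The estimator knows $n$ and $\rho$, but it must be accurate for every such $A$.

**Theorem 3 (Unknown communities):** There are absolute constants $c,C,\varepsilon_0>0$ such that, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the least time used by an $(\varepsilon,1/10)$-accurate estimator lies between $cT$ and $CT\log^2(1/\varepsilon)$, where

$$T=\min\Big\{\frac1{\rho\varepsilon^2},\ \ \frac1\rho+\frac{\sqrt n}{\varepsilon}\Big\}.$$

*Proof:* By (9) with $\Lambda=1/(\varepsilon\sqrt n)$, we have $\Theta(\varepsilon)\le4/\rho+\sqrt n/\varepsilon$. Theorem 1 and the sample average give the upper bound. Lemma 1 gives $t=\Omega(1/\rho)$. It remains to show that $t>S/4$, where

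$$S=\Big\lceil c_0\min\Big\{\frac1{\rho\varepsilon^2},\frac{\sqrt n}\varepsilon\Big\}\Big\rceil$$

and $c_0$ is a small absolute constant. For small $c_0$ and $\varepsilon_0$, we have $S\le n/8$.

Take $\sigma=1$ and $x=\mathbf 1_A$. Consider two hypotheses, under which $A$ is a uniformly random set of size $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor-\lceil3\varepsilon n\rceil$. All block sizes lie in $[n/4,3n/4]$, and the two averages differ by between $3\varepsilon$ and $4\varepsilon$.

Reveal the initial position, the first $S$ jumps, the values read, and which jumps were global. We bound the relative entropy between the hypotheses by the chain rule, using the bound $(p-q)^2/(q(1-q))$ for Bernoulli laws. Each new position is exposed in three stages.

- *Its block.* This is random only at the start and at global jumps. Each such draw contributes $O(\varepsilon^2)$.
- *Whether it has been seen before.* If $k\le S$ nodes of a block of size $N$ have been seen, this has probability $k/N\le1/2$. The two values of $N$ differ by at most $4\varepsilon n$, so the contribution is $O(\varepsilon^2k/n)$.
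- *Its identity.* A repeated node is uniform among the seen nodes of its block. Since $A$ is uniformly random, a new node is uniform among all unseen nodes. This stage contributes nothing.

The relative entropy is therefore $O\big(\varepsilon^2(1+\rho S+S^2/n)\big)$. For small $c_0$ and $\varepsilon_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

If $t\le S/4$, the probability of more than $S$ jumps is at most $1/4$. The observations under the two hypotheses are then within total variation distance $1/2$. But an accurate estimator would distinguish them with error probabilities summing to at most $1/5$, a contradiction. $\blacksquare$

*Performance:* If $A$ is known, time $O(1/\rho+\varepsilon^{-2})$ suffices: collect order $\varepsilon^{-2}$ samples in each block and weight the two means by the block sizes. For $\rho=n^{-1/2}$ and $\varepsilon=n^{-1/4}$, this gives three distinct costs. The sample average needs order $n$ steps. The best estimator that does not know $A$ needs $n^{3/4}$ steps, up to logarithms. An estimator that knows $A$ needs only order $n^{1/2}$.

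## IV. Conclusion

The cost of $\varepsilon^{-2}$ relaxation times for averaging by a symmetric random walk can often be avoided by changing only the weights. A token that uses its own revisits has a cost governed by the return profile and the mixing time, for any data of bounded variance. In the stated ranges of $\varepsilon$, this gives the optimal exponent on networks of dimension between two and four. Together with the sample average, it also gives the optimal rate, up to logarithms, for two unknown communities.

We have not determined whether the factor $\log^2(1/\varepsilon)$ is necessary. The proof also relies on reversibility, so it does not cover the lifted walks considered in [1], [5].
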